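# Four Scalarisations Are Necessary and Sufficient for Lower Bounds in Preference-based Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-based pure exploration, a learner identifies the Pareto optimal arms of a bandit whose $L$-dimensional rewards are ordered by a cone. The lower bound of Shukla and Basu (2024) compares an instance with its alternatives through one scalarisation of the rewards. For Gaussian rewards, their most confusing instance is a rank-one perturbation of the mean matrix. We determine how far a bound built from such alternatives can lie below the true characteristic time, and what each further scalarisation gains. For $K$ arms and $5\le L\le\sqrt K$, the worst-case ratio has order $K^2/\log^2K$ with one scalarisation, $\sqrt{KL}\log K$ with two, $L\log K$ with three, and $L/r$ with $r\ge4$. All four rates are tight up to universal constants. Thus four is the least number of scalarisations whose loss is bounded independently of the number of arms.

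## 1 Introduction

A clinical trial seldom has a single endpoint, and experts usually agree only in part on how the endpoints should be traded off. Such partial agreement is described by a cone $\mathcal C\subset\mathbb R^L$: one treatment is better than another when the difference of their mean outcomes lies in $\mathcal C$. Preference-based Pure Exploration (PrePEx) asks for the set of undominated treatments, with error probability at most $\delta$ and as few samples as possible.

The hardness of an instance is measured by its characteristic time. It is determined by the cheapest perturbations of the means that change the answer. These form a non-convex set of $L\times K$ matrices, so it is natural to look for a small subfamily that already captures the hardness.

Shukla and Basu (2024) propose one. Their Theorem 3.1 measures each alternative along a single preference vector. Their Theorem 3.2 states that, for Gaussian rewards, the most confusing instance differs from the true mean matrix by an outer product. Das, Shukla and Basu (2025) build a fast algorithm on the same single-preference bound. This leads to two questions.

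*By how much can a lower bound that uses one scalarisation be improved, and how many scalarisations does a nearly tight bound need?*

We answer both through the worst-case ratio $\Gamma_r(K,L)$ between the characteristic time and the best change-of-measure bound obtainable from perturbations of rank at most $r$. For $5\le L\le\sqrt K$:

| Scalarisations $r$ | $1$ | $2$ | $3$ | $4\le r\le L$ |
|---|---|---|---|---|
| Order of $\Gamma_r(K,L)$ | $K^2/\log^2K$ | $\sqrt{KL}\,\log K$ | $L\log K$ | $L/r$ |

**1. Lower Bounds.** Theorem 3.1 constructs instances attaining these rates. Theorem 3.2 treats the positive orthant. There, one scalarisation can lose a factor $L/4$ with independent objectives, and a factor of order $K^2/\log^2K$ with correlated ones. Hence the rank-one description of the most confusing instance does not hold for identifying the Pareto Optimal Set.

**2. Upper Bounds.** Theorems 4.1 and 4.2 round any confusing perturbation to one of low rank, and show that no instance is worse.

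**3. Stopping Rules.** Section 5 bounds from below the error of any algorithm that stops at the rank-$r$ time. It also gives a threshold correction that makes a rank-$r$ stopping statistic valid for $r\ge4$.

### 1.1 Related Works

Pareto set identification was introduced by Auer et al. (2016) and extended to cones by Ararat and Tekin (2023). Garivier and Kaufmann (2016) developed the characteristic-time approach. For the orthant, crepon et al. (2024) and Kone et al. (2025) give algorithms attaining the full characteristic time. Our upper bounds start from the observation of crepon et al. that an alternative either removes an arm from the Pareto set or adds one. Xue et al. (2026) study how the form of the feedback changes the characteristic time. We keep full feedback and restrict the alternatives. We know of no earlier bound on the resulting loss.

Rank-one perturbations attain the distance to infeasibility of a conic linear system (Peña, 2000), which makes their optimality here a natural guess. The obstruction is related to polarization problems, where one minimises a sum such as $\sum_j\langle z_j,v\rangle^{-2}$ over unit vectors $v$. We borrow two ideas from that literature. Equally spaced points on a circle are extremal (Ambrus et al., 2013). Also, such sums have polynomial, logarithmic and bounded regimes, according to the integrability of the kernel (Erdélyi and Saff, 2013). Our problem has the additional feature that a dominated arm can travel far at little cost. This changes both the rates and the rank at which they become bounded.

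## 2 Preference-based Pure Exploration with Low-rank Alternatives

**Notations.** We write $|\cdot|$ for the Euclidean norm, $e_\ell$ for the coordinate vectors, $\Pi_V$ for the orthogonal projection onto $V$, and $\Delta_K$ for the simplex. The $k$-th column of a matrix $E$ is $E_k$, and $y_+=\max(y,0)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Problem Formulation.** An instance is a matrix $M\in\mathbb R^{L\times K}$ with $K\ge2$. Pulling arm $k$ returns a sample of $\mathcal N(M_k,I_L)$. A known covariance $\Sigma\succ0$ reduces to this case by applying $\Sigma^{-1/2}$ to the rewards and the cone, which preserves ranks.

**Definition 2.1 (Pareto Optimal Set).** A *preference cone* $\mathcal C$ is a polyhedral cone, with any number of facets, that has non-empty interior and satisfies $\mathcal C\cap-\mathcal C=\{0\}$. Its dual is $\mathcal C^*=\{z:\langle z,y\rangle\ge0\ \forall y\in\mathcal C\}$. Arm $j$ *dominates* arm $i$ if $M_j-M_i\in\mathcal C\setminus\{0\}$. The set of undominated arms is $\mathcal P(M)$.

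Domination is a strict partial order. So every arm outside $\mathcal P(M)$ is dominated by an arm of $\mathcal P(M)$.

**Definition 2.2 (Rank-$r$ Characteristic Time).** A matrix $E$ is *confusing* if $\mathcal P(M+E)\ne\mathcal P(M)$. Its *cost* under $w\in\Delta_K$ is $\sum_kw_k|E_k|^2$. Let $D_r(w)$ be the infimum of the cost over confusing $E$ of rank at most $r$, and set
$$T_r=\frac{2}{\sup_{w\in\Delta_K}D_r(w)},\qquad T^*=T_L .$$

Then $T_1\le T_2\le\dots\le T^*$. Any algorithm that returns the Pareto Optimal Set with probability at least $1-\delta$ on every instance has a stopping time $\tau$ satisfying (Garivier and Kaufmann, 2016; crepon et al., 2024)
$$\mathbb E_M[\tau]\ge T^*\log\frac1{2.4\,\delta}.\tag{1}$$

The rank counts scalarisations. The argument behind (1) uses the full divergences $|E_k|^2/2$, because the learner sees full reward vectors. Scalarisations spanning a subspace $V$ retain the divergences $|\Pi_VE_k|^2/2$. The two agree exactly when the columns of $E$ lie in $V$. Thus $T_r$ is the best bound that this argument gives from alternatives described by $r$ scalarisations. The scalarisations may depend on the alternative and need not lie in $\mathcal C^*$.

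**Definition 2.3 (Price of Scalarisation).** $\Gamma_r(K,L)$ is the supremum of $T^*/T_r$ over all preference cones in $\mathbb R^L$ and all instances with $K$ arms and $T^*<\infty$.

**Example 2.1 (Two kinds of alternatives).** To make one arm dominate another, only their difference matters, and the cheapest perturbation has rank one. To free a dominated arm, one must separate it from all Pareto optimal arms that dominate it. Each of them may call for a different direction. All the loss comes from this second kind.

## 3 Lower Bounds on the Price of Scalarisation

**Theorem 3.1 (Lower Bounds).** For $5\le L\le\sqrt K$,
$$\Gamma_1\gtrsim\frac{K^2}{\log^2K},\qquad\Gamma_2\gtrsim\sqrt{KL}\,\log K,\qquad\Gamma_3\gtrsim L\log K,\qquad\Gamma_r\ge\frac{L-1}{r}\ \text{ for every }r.$$

The proof passes through a problem about vectors. For a subspace $V\subset\mathbb R^d$ and a point $x\in V$, let
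$$f_{V,x}(a)=\frac{(1-\langle a,x\rangle)_+^2}{|\Pi_Va|^2},$$
with value $+\infty$ if $\Pi_Va=0$.

**Lemma 3.1 (From Vectors to Bandits).** Let $d\le L-1$, let $n\ge1$ be an integer, and let $x_0\in\mathbb R^d$ satisfy $|x_0|^2\le n$. Let $a_1,\dots,a_m\in\mathbb R^d\setminus\{0\}$ have distinct directions $a_j/|a_j|$ and satisfy
$$|a_j|+\langle a_j,x_0\rangle\ge1 .\tag{2}$$
Then, for every $K\ge m+n$,
$$\Gamma_r(K,L)\ge\Phi_r:=\inf_{\dim V\le r,\ x\in V}\ \frac1m\sum_{j=1}^mf_{V,x}(a_j).$$

*Proof Intuition.* The instance has at least $n$ copies of a dominated arm, and $m$ *witnesses* that dominate them. A copy $i$ escapes witness $j$ when $\langle a_j,E_i-E_j\rangle>1$. Under any allocation, some copy has weight at most $1/n$ and can afford the long move $x_0$. By (2), each witness then needs a step of length at most one.

A perturbation confined to $V$ must instead move witness $j$ very far whenever $a_j$ is nearly orthogonal to $V$. We place the $a_j$ at many angular scales around $x_0$, so that every $V$ meets such vectors.

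**Discussions.** (i) *Scale.* Multiplying $M$ by $c>0$ divides every $T_r$ by $c^2$. The same ratios therefore occur with bounded means and arbitrarily large characteristic times.

(ii) *Geometry.* The cones in Theorem 3.1 are narrow and have many facets. Theorem 4.2 shows that narrowness is necessary for a large loss. Shukla and Basu assume linearly independent facet normals, and we turn to that case next.

### 3.1 The Positive Orthant

**Theorem 3.2.** Let the cone be the positive orthant.

1. For $L\ge2$, identity covariance and $K=L+1$, there is an instance with $T^*/T_r\ge L/(2r+2)$ for every $r$.
2. For all large $K$, there is an instance with at most $K/2$ objectives and a known covariance $\Sigma\succ0$ for which $T^*/T_1\gtrsim K^2/\log^2K$.

In Part 2 the noise comes from three common factors plus a small independent term.

## 4 Upper Bounds on the Price of Scalarisation

**Theorem 4.1 (One, Two and Three Scalarisations).** For $2\le L\le\sqrt K$,
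$$\Gamma_1\lesssim\frac{K^2}{\log^2K},\qquad\Gamma_2\lesssim\sqrt{KL}\,\log K,\qquad\Gamma_3\lesssim L\log K .$$

Let $\kappa(\mathcal C)$ be the least norm of a vector $v$ with $\langle z,v\rangle\ge1$ for all unit $z\in\mathcal C^*$. It is a measure of narrowness, akin to the ordering complexity of Ararat and Tekin (2023), and equals $\sqrt L$ for the orthant.

**Theorem 4.2 (Bounds Independent of $K$).** For every cone, instance and allocation $w$,
$$D_r(w)\le\frac{L-3}{r-3}\,D_L(w)\quad(4\le r\le L),\qquad\qquad D_1(w)\le\kappa(\mathcal C)^2D_L(w).$$

Theorems 3.1, 4.1 and 4.2 give the table in Section 1. Together with Theorem 3.2, they also show that the worst ratio on the orthant with identity covariance has order $L/r$ for every $r\le L$.

*Proof Sketch.* Suppose a confusing perturbation moves the dominated arm by $x_0$. For $r\ge3$ we spend one direction on $x_0$ and draw the others at random. The inverse squared length of a random projection has finite mean when its dimension is at least three, and a logarithmically divergent mean in dimension two. This gives the bounds for $r\ge4$ and $r=3$. For $r=2$ we also tilt $x_0$ at random. For $r=1$ the tilt is the only freedom left, and choosing its size at random among $\log K$ scales saves the factor $\log^2K$.

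## 5 Consequences for Algorithm Design

**Matching a low-rank bound is unsafe.** Suppose an algorithm run with parameter $\delta$ satisfies $\mathbb E_M[\tau]\le(1+o(1))T_r\log(1/\delta)$. Applying (1) to its worst-case error probability $\delta'$ gives
$$2.4\,\delta'\ge\delta^{(1+o(1))T_r/T^*}.$$
For $r=1$, the exponent can be as small as $O(\log^2K/K^2)$.

**Four scalarisations give a valid test.** Let $Z_r(t)=\frac t2D_r(N_t/t)$, computed at the empirical means, where $N_t$ is the vector of sample counts. Then $Z_L(t)$ is the generalised likelihood ratio statistic. Let $\beta(t,\delta)$ be any threshold such that, with probability $1-\delta$, the empirical Pareto set is correct at all times with $Z_L(t)>\beta(t,\delta)$. By Theorem 4.2, for $r\ge4$ the same guarantee holds at all times with
$$Z_r(t)>\frac{L-3}{r-3}\,\beta(t,\delta).$$

## 6 Conclusion and Future Works

A lower bound for PrePEx built on one scalarisation can be improved by a factor of order $K^2/\log^2K$, and in our range of $L$ by no more. The dependence on $K$ disappears exactly at four scalarisations. We have not determined the rates for $L\le4$ or $L>\sqrt K$ in general, nor for non-Gaussian rewards. Our rounding starts from a given confusing perturbation, so it does not provide a fast way to compute $D_r$.

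## References

- G. Ambrus, K. Ball and T. Erdélyi (2013). Chebyshev constants for the unit circle. *Bull. London Math. Soc.* 45.
- Ç. Ararat and C. Tekin (2023). Vector optimization with stochastic bandit feedback. *AISTATS*.
- P. Auer, C.-K. Chiang, R. Ortner and M. Drugan (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- é. crepon, A. Garivier and W. Koolen (2024). Sequential learning of the Pareto front for multi-objective bandits. *AISTATS*.
- U. Das, A. Shukla and D. Basu (2025). FraPPE: Fast and efficient preference-based pure exploration. arXiv:2508.16487.
- T. Erdélyi and E. Saff (2013). Riesz polarization inequalities in higher dimensions. *J. Approx. Theory* 171.
- A. Garivier and E. Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.
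- S. Har-Peled and M. Sharir (2011). Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.* 45.
- C. Kone, M. Jourdan and E. Kaufmann (2025). Pareto set identification with posterior sampling. *AISTATS*.
- Y. Li, P. Long and A. Srinivasan (2001). Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62.
- J. Peña (2000). Understanding the geometry of infeasible perturbations of a conic linear system. *SIAM J. Optim.* 10.
- A. Shukla and D. Basu (2024). Preference-based pure exploration. *NeurIPS*. arXiv:2412.02988.
- B. Xue, J. Cheng, Y. Wan and S. Qiu (2026). When more objectives make identification easier: the role of preferences and feedback. arXiv:2610.18577.

# Appendix

## A Proofs of Lower Bounds

### A.1 From Vectors to Bandits: Proof of Lemma 3.1

**Step 1: The instance.** View $\mathbb R^d$ as the first $d$ coordinates of $\mathbb R^{L-1}$. Put $z_j=a_j/|a_j|$, $b_j=1/|a_j|$ and $Z=\{z_1,\dots,z_m\}\cup\{\pm e_1,\dots,\pm e_{L-1}\}$. For $\eta>0$ and $(y,y_0)\in\mathbb R^{L-1}\times\mathbb R$, let
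$$\ell_z(y,y_0)=\langle z,y\rangle+\eta y_0,\qquad\mathcal C=\{\ell_z\ge0\ \ \forall z\in Z\}.$$
The point $(0,1)$ is interior to $\mathcal C$, and the forms $\ell_{\pm e_k}$ vanish together only at $0$. So $\mathcal C$ is a preference cone.

Witness $j\le m$ has mean $M_j=((b_j-R)z_j,\ R/\eta)$. The other $K-m$ arms, the copies, have mean $0$. Then
$$\ell_z(M_j)=R(1-\langle z,z_j\rangle)+b_j\langle z,z_j\rangle .$$
This equals $b_j$ for $z=z_j$, and tends to $+\infty$ with $R$ for every other $z\in Z$.

Given $B$ and $\eta$, we can therefore take $R$ so large that the following hold in $M+E$ whenever all $|E_k|\le B$.

- No witness $j$ is dominated. Against witness $k$ use $\ell_{z_k}$, and against a copy use any $\ell_z$ with $z\ne z_j$.
- Witness $j$ dominates copy $i$ unless $\ell_{z_j}(E_i-E_j)>b_j$.

Hence $\mathcal P(M)=\{1,\dots,m\}$, and small perturbations are not confusing, so $T^*<\infty$. Moreover, a confusing $E$ with all $|E_k|\le B$ has a copy $i$ such that
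$$\ell_{z_j}(E_i-E_j)>b_j\quad\text{for all }j\le m.\tag{3}$$
Conversely, any $E$ satisfying (3) is confusing, since no witness then dominates $i$.

**Step 2: The true characteristic time.** Given $w$, let $i$ be the copy of least weight. Then $nw_i$ is at most the total weight of the copies. For $c>1$, set $E_i=c(x_0,0)$ and $E_j=-c(z_j,0)$ for $j\le m$, with the other columns zero. By (2),
$$\ell_{z_j}(E_i-E_j)=cb_j(\langle a_j,x_0\rangle+|a_j|)>b_j .$$
The cost is at most $c^2$. Letting $c\downarrow1$ gives $D_L(w)\le1$ for all $w$. Thus $T^*/T_r\ge D_r(w)$ for every $w$.

**Step 3: Low-rank perturbations.** Fix a finite $\phi$ with $0\le\phi\le\Phi_r$, and fix $\gamma\in(0,1)$. Give weight $(1-\gamma)/m$ to each witness and spread the rest equally over the copies. Choose $B>0$ with $B^2\min_kw_k\ge\phi$. Then choose $\eta$ with $2\eta B\max_j|a_j|\le\gamma$, and finally $R$ as in Step 1.

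Let $E$ be confusing, of rank at most $r$. If some $|E_k|>B$, its cost is at least $\phi$. Otherwise (3) holds, and the matrix $E'$ formed by the first $d$ rows of $E$ satisfies
$$\langle a_j,E'_i-E'_j\rangle\ge1-\gamma\quad\text{for all }j\le m.$$
Let $V$ be the column space of $E'$ and $x=E'_i/(1-\gamma)$. Then $\Pi_Va_j\neq0$ and
$$|E'_j|\,|\Pi_Va_j|\ge(1-\gamma)(1-\langle a_j,x\rangle).$$
So $|E_j|^2\ge(1-\gamma)^2f_{V,x}(a_j)$. In both cases the cost is at least $(1-\gamma)^3\phi$. Let $\gamma\to0$ and $\phi\to\Phi_r$. ∎

### A.2 Proof of Theorem 3.1: General Rank

Take $d=L-1$, $n=1$, $x_0=0$ and the $2d$ vectors $\pm e_\ell$. Since $(1-y)_+^2+(1+y)_+^2\ge2$ for all real $y$, the average of $f_{V,x}$ is at least
$$\frac1d\sum_\ell\frac1{|\Pi_Ve_\ell|^2}\ge\frac d{\sum_\ell|\Pi_Ve_\ell|^2}\ge\frac dr .$$
Lemma 3.1 applies because $K\ge L^2\ge2d+1$. ∎

In A.3 and A.4 we may assume that $K$ exceeds any fixed universal constant, because $\Gamma_r\ge1$. We set $n=\lfloor K/2\rfloor$, fix a unit vector $u\in\mathbb R^d$, and put $H=u^\perp$ and $x_0=\sqrt n\,u$. Enlarging $V$ cannot increase $f_{V,x}$, so we may take $\dim V=r$.

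### A.3 Proof of Theorem 3.1: Rank One

**Step 1: Rings.** Let $d=3$ and $q=\lfloor n/\log_2n\rfloor\ge8$. Let $\theta_1,\dots,\theta_q$ be equally spaced unit vectors in the plane $H$. We use the *base ring* $\{\theta_l\}_{l\le q}$ and, for each power of two $\rho\in[2/\sqrt n,1]$, the ring
$$\{u/\sqrt n+\rho\,\theta_l\}_{l\le q}.$$
There are at most $\log_2n$ rings, so $m\le n$. The vectors have distinct directions and satisfy (2).

**Step 2: Choosing a ring.** Let $V$ be spanned by $v=u\cos\alpha+y\sin\alpha$, where $y\in H$ is a unit vector and $\alpha\in[0,\pi/2]$. Along a ring,
$$\langle a,v\rangle=c+A\langle\theta_l,y\rangle .$$
Here $(c,A)=(0,\sin\alpha)$ on the base ring, and $(c,A)=(\cos\alpha/\sqrt n,\ \rho\sin\alpha)$ on the others.

Some ring has $2c\le A\le4/\sqrt n$. If $\sin\alpha\le2/\sqrt n$, take the base ring. Otherwise take the smallest power of two $\rho$ with $\rho\sin\alpha\ge2/\sqrt n$.

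**Step 3: A nearly orthogonal witness.** As $q\ge8$, the numbers $\langle\theta_l,y\rangle$ include one below $-1/2$ and one above $0$. So on the chosen ring, $\langle a,v\rangle$ takes a non-positive value and a non-negative value. Consecutive values differ by at most $2\pi A/q\le h:=8\pi/(q\sqrt n)$. Hence both $[-h,0]$ and $[0,h]$ contain a value.

Since $x$ is a multiple of $v$, one of the corresponding vectors has $\langle a,x\rangle\le0$, and thus $f_{V,x}(a)\ge h^{-2}$. Therefore
$$\Phi_1\ge\frac1{nh^2}=\frac{q^2}{64\pi^2}\gtrsim\frac{K^2}{\log^2K}.\qquad∎$$

### A.4 Proof of Theorem 3.1: Ranks Two and Three

**Step 1: Random witnesses.** Let $d=L-1$ and $s=\dim H=L-2$, so that $3\le s\le2\sqrt n$. Let $\nu$ be the equal mixture of two laws.

- *Type I:* $a=\theta$, uniform on the unit sphere of $H$.
- *Type II:* $a=u/\sqrt n+\rho g/\sqrt s$, where $\rho$ is uniform on $[0,1]$ and $g$ is an independent standard Gaussian vector in $H$.

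Both types satisfy (2), and independent draws almost surely have distinct directions. Fix $m=n$ such draws for which the conclusion of Lemma C.1 holds.

**Step 2: Reduction to boxes.** Let $r\in\{2,3\}$, $\dim V=r$ and $x\in V$. Choose an orthonormal basis of $V$ with $v_1,\dots,v_{r-1}\in H$ and $v_r=u\cos\alpha+y\sin\alpha$. Here $\alpha\in[0,\pi/2]$, and $y\in H$ is a unit vector orthogonal to $v_1,\dots,v_{r-1}$. Define $t\ge0$ by $\sin\alpha=t\sqrt{s/n}$, and let
$$B_h=\{a:\ |\langle a,v_k\rangle|\le h\ \ \forall k\le r,\ \ \langle a,x\rangle\le0\}.$$
This is an intersection of at most seven half-spaces, and $f_{V,x}\ge1/(3h^2)$ on it.

If $\mathcal H$ is a finite geometric progression of ratio two, then $\sum_{h\in\mathcal H}h^{-2}\mathbf 1\{a\in B_h\}\le4f_{V,x}(a)$. Suppose that $\nu(B_h)\gtrsim sn^{-7/8}$ for all $h\in\mathcal H$. For large $n$ this exceeds the threshold in Lemma C.1, and so
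$$\frac1m\sum_jf_{V,x}(a_j)\ge\frac18\sum_{h\in\mathcal H}\frac{\nu(B_h)}{h^2}.\tag{4}$$

**Step 3: Mass from Type II.** Let $t\ge2$ and $h\le n^{-1/2}$. The event $\rho\in[1/t,2/t]$ has probability $1/t$. Condition on such a $\rho$. The coordinates of $\Pi_Va$ are
$$\frac{\rho g_k}{\sqrt s}\quad(k<r),\qquad\frac{\cos\alpha+\rho tg_r}{\sqrt n},$$
with $g_1,\dots,g_r$ independent standard Gaussians. Every point of $[-h,h]^r$ corresponds to $|g_k|\le t\sqrt{s/n}\le1$ for $k<r$, and $|g_r|\le2$. So the joint density on this cube is $\gtrsim(t\sqrt s)^{r-1}\sqrt n$. As $x\in V$, the condition $\langle a,x\rangle\le0$ keeps at least half of the cube. Hence
$$\nu(B_h)\gtrsim t^{r-2}s^{(r-1)/2}\sqrt n\,h^r.\tag{5}$$

**Step 4: Mass from Type I.** Let $\theta_1,\dots,\theta_r$ be the coordinates of $\theta$ along $v_1,\dots,v_{r-1},y$. The pair $(\theta_1,\theta_2)$ has density
$$\frac{s-2}{2\pi}(1-\theta_1^2-\theta_2^2)^{(s-4)/2},$$
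which is $\gtrsim s$ on the disc of radius $s^{-1/2}$. By the symmetry $\theta\mapsto-\theta$, the condition $\langle\theta,x\rangle\le0$ costs at most a factor two.

Let $r=2$, $t<2$ and $h\le n^{-1/2}$. The rectangle $|\theta_1|\le h/2$, $|\theta_2|\le\frac h2\sqrt{n/s}$ lies in that disc and meets both box constraints. Therefore
$$\nu(B_h)\gtrsim\sqrt{ns}\,h^2.\tag{6}$$

Let $r=3$, $t\le n^{1/8}$ and $3n^{-3/8}\le h\le s^{-1/2}$. Given $(\theta_1,\theta_2)$, the mean of $\theta_3^2$ is at most $1/(s-2)\le3/s$. So $|\theta_3|\le3/\sqrt s$ with conditional probability at least $2/3$, and then $|\langle\theta,v_3\rangle|\le3t/\sqrt n\le h$. Integrating over the disc of radius $h$ gives
$$\nu(B_h)\gtrsim sh^2.\tag{7}$$

**Step 5: Summing over scales.** For $r=2$, (5) and (6) give $\nu(B_h)\gtrsim\sqrt{ns}\,h^2$ for every $t$. Take $\mathcal H$ maximal in $[n^{-9/16},n^{-1/2}]$. It has $\gtrsim\log n$ elements. Each has $\nu(B_h)\gtrsim\sqrt s\,n^{-5/8}\gtrsim sn^{-7/8}$. By (4), $\Phi_2\gtrsim\sqrt{ns}\log n$.

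For $r=3$ and $t\le n^{1/8}$, take $\mathcal H$ maximal in $[3n^{-3/8},s^{-1/2}]$. It has $\gtrsim\log n$ elements, because $s^{-1/2}\gtrsim n^{-1/4}$. By (7), each has $\nu(B_h)\gtrsim sn^{-3/4}$, and the right side of (4) is $\gtrsim s\log n$.

For $r=3$ and $t>n^{1/8}$, take $\mathcal H=\{n^{-1/2}\}$. By (5), $\nu(B_h)\gtrsim ts/n\ge sn^{-7/8}$, and the right side of (4) is $\gtrsim sn^{1/8}$. Thus $\Phi_3\gtrsim s\log n$ in all cases.

Since $s\gtrsim L$ and $n\gtrsim K$, Lemma 3.1 completes the proof. ∎

### A.5 The Positive Orthant: Proof of Theorem 3.2

In both parts, witness $j$ has mean $1$ in objective $j$ and mean $R$ in all other objectives. The remaining arms have mean $0$. As in Step 1 of A.1, for fixed $B$ and large $R$, a perturbation with columns bounded by $B$ is confusing exactly when some remaining arm $i$ has $\langle e_j,E_i-E_j\rangle>1$ for all $j$.

**Part 1.** There are $L$ witnesses and one further arm $i$. The choice $E_j=-ce_j$ with $c\downarrow1$ gives $D_L(w)\le1$ for all $w$.

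Now take $w_i=1/2$, $w_j=1/(2L)$ and $B=2L$. A column longer than $B$ already costs more than $L$. Otherwise, let $V$ be the column space of a confusing $E$ of rank at most $r$, and put $x=E_i$ and $p_j=|\Pi_Ve_j|^2$. Then $1<|x_j|+\sqrt{p_j}\,|E_j|$, and Cauchy–Schwarz gives
$$\frac{x_j^2}2+\frac{|E_j|^2}{2L}\ge\frac1{2+2Lp_j}.$$
Sum over $j$ and use $\sum_jp_j\le r$. The cost is at least $L^2/(2L+2Lr)=L/(2r+2)$.

**Part 2.** Let $A\in\mathbb R^{m\times3}$ have the vectors $a_j$ of A.3 as rows. Use $m$ objectives and $\Sigma=AA^\top+\eta^2I$. The squared norm of a column is now
$$E_k^\top\Sigma^{-1}E_k=\min\{|p|^2+|p'|^2:\ E_k=Ap+\eta p'\}.$$
The perturbation $E_i=cAx_0$, $E_j=-cAa_j/|a_j|$ shows, as in Step 2 of A.1, that the unrestricted infimum of the cost is at most $1$ under every $w$.

The minimum above is attained at $p_k=A^\top\Sigma^{-1}E_k$. If $E$ has rank one, the vectors $p_k$ therefore lie on a line. If $E$ is also confusing and all its squared column norms are at most $B^2$, then some $i$ has $\langle a_j,p_i-p_j\rangle\ge1-2\eta B$ for all $j$. Step 3 of A.1 now applies with $E'_k=p_k$ and $2\eta B\le\gamma$. The bound on $\Phi_1$ from A.3 gives the claim. ∎

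## B Proofs of Upper Bounds

### B.1 Rounding to a Subspace

**Lemma B.1.** Fix $w$ and a confusing $E$, and write $\mathcal P=\mathcal P(M)$. At least one of the following holds.

(a) Some confusing matrix of rank one costs no more than $E$.

(b) There are $i\notin\mathcal P$ and unit vectors $z_j\in\mathcal C^*$, $j\in\mathcal P$, with the following property. Put $x_0=E_i$ and $\varepsilon_j=|E_j|$. For every subspace $V$ of dimension at most $r$ with all $\Pi_Vz_j\ne0$, and every $x\in V$,
$$D_r(w)\le F(V,x):=w_i|x|^2+\sum_{j\in\mathcal P}w_j\frac{(\varepsilon_j+\langle z_j,x_0-x\rangle)_+^2}{|\Pi_Vz_j|^2}.$$

*Proof.* Suppose some $j\in\mathcal P$ is dominated by an arm $k$ in $M+E$. For $\lambda\in[0,1]$, let $E'_k=\lambda(E_k-E_j)$ and $E'_j=(\lambda-1)(E_k-E_j)$, with the other columns zero. This keeps the difference of the two arms, so $E'$ is confusing. For the best $\lambda$ its cost is
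$$\frac{w_jw_k}{w_j+w_k}|E_k-E_j|^2\le w_j|E_j|^2+w_k|E_k|^2,$$
or zero if both weights vanish. This is (a).

Otherwise some $i\notin\mathcal P$ is undominated in $M+E$. For $j\in\mathcal P$, the vector $M_j+E_j-M_i-E_i$ is not interior to $\mathcal C$. By separation, some unit $z_j\in\mathcal C^*$ has non-positive inner product with it. Hence
$$\langle z_j,M_j-M_i\rangle\le\varepsilon_j+\langle z_j,x_0\rangle.$$
For $\gamma>0$, set $E'_i=x$ and
$$E'_j=-\big((\varepsilon_j+\langle z_j,x_0-x\rangle)_++\gamma\big)\frac{\Pi_Vz_j}{|\Pi_Vz_j|^2}\qquad(j\in\mathcal P),$$
with the other columns zero. All columns lie in $V$, and $\langle z_j,M_j+E'_j-M_i-E'_i\rangle\le-\gamma$. So no arm of $\mathcal P$ dominates $i$ in $M+E'$, and $E'$ is confusing. Let $\gamma\to0$. ∎

It remains to bound $\inf F$ in case (b) by a multiple of the cost of $E$. Since $F$ is homogeneous of degree two in $(x_0,\varepsilon,x)$, we divide by that cost and assume
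$$w_i|x_0|^2+\sum_{j\in\mathcal P}w_j\varepsilon_j^2\le1.\tag{8}$$
For the random subspaces below, all $\Pi_Vz_j$ are non-zero almost surely.

### B.2 Proof of Theorem 4.2

The case $r=L$ is trivial, so let $4\le r<L$. Take a line containing $0$ and $x_0$. Let $V$ be its sum with a uniformly random $(r-1)$-dimensional subspace of its orthogonal complement, and take $x=x_0$.

If $z_j$ has component $c$ along the line, then $|\Pi_Vz_j|^2$ has the law of $c^2+(1-c^2)Y\ge Y$, where $Y\sim\mathrm{Beta}(\frac{r-1}2,\frac{L-r}2)$. Since $\mathbb E[1/Y]=\frac{L-3}{r-3}$, (8) gives $\mathbb EF\le\frac{L-3}{r-3}$.

For the second inequality, let $v$ attain $\kappa=\kappa(\mathcal C)\ge1$, and take $V=\mathbb Rv$ and $x=|x_0|v$. Then $\langle z_j,x_0-x\rangle\le0$ and $|\Pi_Vz_j|\ge1/\kappa$. So $F\le\kappa^2$. ∎

### B.3 Proof of Theorem 4.1

**Step 1: Preliminaries.** Averaging $w$ with the uniform allocation loses at most a factor two in $D_r(w)$. So it suffices to bound $D_r(w)/D_L(w)$ when all $w_k\ge1/(2K)$. Then (8) gives $|x_0|^2\le2K$.

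Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^L$, and put
$$\mu_j=\langle z_j,x_0\rangle,\qquad\xi_j=\langle z_j,g\rangle,\qquad\xi'_j=\langle z_j,g'\rangle.$$
For each $j$, the variables $\xi_j$ and $\xi'_j$ are independent standard Gaussians. No independence across $j$ is used. For $v,v'\in V$, Cauchy–Schwarz gives
$$|\Pi_Vz|^2\ge\frac{\langle z,v\rangle^2+\langle z,v'\rangle^2}{|v|^2+|v'|^2}.\tag{9}$$
In each step below, we intersect at most four events of probability at least $7/8$. Each comes from a union bound or from Markov's inequality.

**Step 2: Rank three.** Take $V=\mathrm{span}(x_0,g,g')$ and $x=x_0$. With $Q_j=\xi_j^2+\xi_j'^2$, (9) gives
$$F\le1+(|g|^2+|g'|^2)\sum_j\frac{w_j\varepsilon_j^2}{Q_j}.$$
The density of $Q_j$ is at most $1/2$. So all $Q_j\ge1/(4K)$ with probability at least $7/8$, and
$$\mathbb E\big[Q_j^{-1}\mathbf 1\{Q_j\ge1/(4K)\}\big]\le1+\log(4K).$$
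Also $\mathbb E(|g|^2+|g'|^2)=2L$. Hence $F\lesssim L\log K$ with positive probability.

**Step 3: Rank two.** Take $x=x_0+g$, $V=\mathrm{span}(x,g')$ and $\lambda=\sqrt{L/K}$. Applying (9) to $\lambda x$ and $g'$ gives
$$F\le w_i|x|^2+2(\lambda^2|x|^2+|g'|^2)\sum_jw_jW_j,\qquad W_j=\frac{\varepsilon_j^2+\xi_j^2}{\lambda^2(\mu_j+\xi_j)^2+\xi_j'^2}.$$
We have $\mathbb E\,w_i|x|^2\le1+L$ and $\mathbb E(\lambda^2|x|^2+|g'|^2)\le4L$.

Let $G_j=\{|\mu_j+\xi_j|\ge1/(8K)\}$. All $G_j$ hold with probability at least $7/8$. For $c\ne0$ we have $\mathbb E[1/(c^2+\xi_j'^2)]\le2/|c|$. The standard Gaussian density $\varphi$ satisfies $\varphi(y)\le1/2$ and $y^2\varphi(y)\le1/2$. Splitting at $|\mu_j+\xi_j|=1$ therefore gives
$$\mathbb E[W_j\mathbf 1_{G_j}]\le\frac2\lambda\,\mathbb E\Big[\frac{\varepsilon_j^2+\xi_j^2}{|\mu_j+\xi_j|}\mathbf 1_{G_j}\Big]\le\frac2\lambda(\varepsilon_j^2+1)(1+\log(8K)).$$
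By (8), $\sum_jw_j(\varepsilon_j^2+1)\le2$. So with positive probability
$$F\lesssim L+\frac{L\log K}\lambda\lesssim\sqrt{KL}\,\log K .$$

**Step 4: Rank one, a tail bound.** Let $J=1+\lfloor\frac18\log_2K\rfloor$. Draw $t$ uniformly from $\{2^kK^{1/8}:0\le k<J\}$, independently of $g$. Take $v=x_0+tg$, $V=\mathbb Rv$ and $x=0$. Since $t\le K^{1/4}$ and $L\le\sqrt K$, we have $\mathbb E|v|^2\le3K$. Moreover,
$$F\le|v|^2\sum_jw_jX_j^2,\qquad X_j=\frac{\varepsilon_j+|\mu_j|}{|\mu_j+t\xi_j|}.$$

Let $y\ge4$. If $X_j>y$, then $|\mu_j+t\xi_j|$ is less than $2\varepsilon_j/y$ or less than $2|\mu_j|/y$. The second case forces $|\xi_j|\ge|\mu_j|/(2t)$. Therefore
$$\mathbb P(X_j>y\mid t)\le\frac2y\Big(\frac{\varepsilon_j}t+\frac{|\mu_j|}te^{-\mu_j^2/(8t^2)}\Big).$$
The sum of $ce^{-c^2/8}$ over any geometric progression of ratio two is bounded by a universal constant. Averaging over $t$ gives
$$\mathbb P(X_j>y)\le\frac{\sigma_j}y\quad(y\ge4),\qquad\text{where }0<\sigma_j\lesssim\varepsilon_jK^{-1/8}+\frac1J .$$

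**Step 5: Rank one, summation.** Put $Y_j=\sqrt{w_j}\,X_j\mathbf 1\{X_j>4\}$ and $S=\sum_j\sqrt{w_j}\,\sigma_j$. Then $\mathbb P(Y_j>y)\le\sqrt{w_j}\,\sigma_j/y$ for all $y>0$. By Cauchy–Schwarz and (8),
$$S\lesssim K^{3/8}+\frac{\sqrt K}J\lesssim\frac{\sqrt K}{\log K}.$$
All $Y_j\le8S$ with probability at least $7/8$, and
$$\mathbb E\sum_j\min(Y_j,8S)^2\le\int_0^{8S}2y\cdot\frac Sy\,dy=16S^2 .$$
Since $\sum_jw_jX_j^2\le16+\sum_jY_j^2$, with positive probability
$$F\lesssim K(1+S^2)\lesssim\frac{K^2}{\log^2K}.\qquad∎$$

## C Useful Existing Results

Intersections of at most seven half-spaces in $\mathbb R^d$ form a class of VC dimension $O(d)$ (Blumer et al., 1989). The relative approximation theorem (Li et al., 2001; Har-Peled and Sharir, 2011) then gives the following.

**Lemma C.1.** There is a universal constant $c_0$ with the following property. Let $a_1,\dots,a_m$, $m\ge2$, be independent draws from a probability measure $\nu$ on $\mathbb R^d$. With probability at least $1/2$, every intersection $B$ of at most seven closed half-spaces with $\nu(B)\ge c_0d\log m/m$ contains at least $m\nu(B)/2$ of the draws.
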